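# A damped penalty algorithm with near-optimal matrix-free complexity for nonconvex expectation-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex composite problems with $m$ expectation constraints whose sampled Jacobians are accessed only through products with vectors. In this model, the TStoM algorithm of Cui, Wang and Xiao reaches a stochastic $\epsilon$-KKT point with $\mathcal O(\epsilon^{-5})$ samples and products. Later methods with better rates estimate the whole Jacobian, at a cost of $m$ products per sample. Under the assumptions of TStoM, we give a single-loop algorithm that needs $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ samples and products, with constants independent of the numbers of variables and constraints. Its main device is a damping of the constraint estimate on all dyadic time scales. We also determine the product complexity for every feasibility tolerance $\delta\in[\epsilon^2,\epsilon]$. Our algorithm uses $\mathcal O(\epsilon^{-2}\delta^{-1}\log^2(1/\epsilon))$ products, and every randomized matrix-free method needs $\Omega(\epsilon^{-2}\delta^{-1})$.

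**Keywords:** Nonconvex optimization, expectation constraints, matrix-free methods, variance reduction, lower bounds

**MSC codes:** 90C26, 90C15, 90C30, 90C60

## 1 Introduction

This paper concerns the problem

$$
\min_{x\in X}\ f_0(x):=f(x)+h(x)\quad\text{s.t.}\quad \mathbf c(x)=\mathbf 0,\qquad f(x)=\mathbb E_\xi[F(x;\xi)],\quad \mathbf c(x)=\mathbb E_\xi[\mathbf C(x;\xi)].\tag{1.1}
$$

The set $X\subseteq\mathbb R^n$ is closed and convex, and $h:\mathbb R^n\to\mathbb R$ is convex. The maps $F(\cdot;\xi):\mathbb R^n\to\mathbb R$ and $\mathbf C(\cdot;\xi):\mathbb R^n\to\mathbb R^m$ are continuously differentiable and need not be convex.

When $m$ is large, the cost of a method depends on what it computes from each sample. A *product* $\nabla\mathbf C(x;\xi)\lambda$ takes one pass of reverse-mode differentiation. The whole matrix $\nabla\mathbf C(x;\xi)\in\mathbb R^{n\times m}$ takes $m$ products and $nm$ storage. We call a method *matrix-free* if it uses constraint derivatives only through products.

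Without constraints, the optimal complexity under mean-squared smoothness is of order $\epsilon^{-3}$ [3]. With deterministic constraints satisfying a nonsingularity condition, Lu et al. [15] attain this order up to logarithms.

For expectation constraints there are two lines of work. The first uses quadratic penalties or augmented Lagrangians and is matrix-free. Li et al. [14] obtain $\mathcal O(\epsilon^{-5})$ samples with a double loop, and Alacaoglu and Wright [1] obtain $\tilde{\mathcal O}(\epsilon^{-5})$ with a single loop. Our starting point is the $\mathcal O(\epsilon^{-5})$ bound of Cui, Wang and Xiao [10, Theorem 4.2] for TStoM on (1.1). Curtis et al. [11] prove $\tilde{\mathcal O}(\epsilon^{-6})$ under weaker smoothness.

The second line estimates the Jacobian itself. The exact penalty method of Cui et al. [8] uses $\mathcal O(\epsilon^{-3})$ sampled Jacobians and $\mathcal O(\epsilon^{-5})$ constraint values. Their method based on Fletcher's augmented Lagrangian [9] uses $\mathcal O(\epsilon^{-3})$ of each, which is the best sample bound recorded in [11]. It requires $X=\mathbb R^n$, $h=0$, Lipschitz Hessians and a strong linear independence constraint qualification (LICQ). To our knowledge, no product count below order $\epsilon^{-5}$ and independent of $m$ has been proved for (1.1).

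### 1.1 Contributions

We propose a dyadically damped penalty algorithm, DDP. Theorem 4.1 lowers the exponent of [10, Theorem 4.2] from 5 to 3 while keeping its assumptions, its oracle and its independence of $n$ and $m$.

| Method | Setting | Samples | Products | Memory |
|---|---|---|---|---|
| TStoM [10] | (1.1), nonsingularity | $\epsilon^{-5}$ | $\epsilon^{-5}$ | $n+m$ |
| [8] | strong LICQ | $\epsilon^{-5}$ | $m\epsilon^{-3}$ | $nm$ |
| [9] | $X=\mathbb R^n$, $h=0$, strong LICQ, Lipschitz Hessians | $\epsilon^{-3}$ | $m\epsilon^{-3}$ | $nm$ |
| DDP | as in [10] | $\epsilon^{-3}\log^2\frac1\epsilon$ | $\epsilon^{-3}\log^2\frac1\epsilon$ | $(n+m)\log\frac1\epsilon$ |

For a feasibility tolerance $\delta\in[\epsilon^2,\epsilon]$, Theorems 4.1 and 4.2 show that the product complexity is $\tilde\Theta(\epsilon^{-2}\delta^{-1})$. So the exponent 3 is optimal. Moreover, feasibility of order $\epsilon^2$, the scale used in analyses with nonsmooth merit functions such as [12], costs $\Omega(\epsilon^{-4})$ products for (1.1).

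Several ingredients are borrowed.

- The Huber penalty is the standard smoothing of a norm [16].
- The constraint estimate is the recursive momentum of [13], applied to function values as in [7, 11]. Merit functions involving such estimates are common in compositional optimization [18].
- Variance reduction on a binary tree comes from private optimization [4, 5].
- The lower bound uses gated chains and random rotations [3, 6], and rotation arguments for matrix-vector queries [19]. Hiding a weak signal in dense noise also appears in [17].

The new elements are the damping and a hard instance that forces the multiplier to turn repeatedly. The damping superficially resembles recursive regularization [2], but it acts on constraint values and its centers are reset periodically.

### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf d$ for the distance between sets, and $\mathcal N_X$ for the normal cone. Put

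$$
g(x,\lambda)=\nabla f(x)+\nabla\mathbf c(x)\lambda,\qquad \mathcal G(x,\lambda;\xi)=\nabla F(x;\xi)+\nabla\mathbf C(x;\xi)\lambda,
$$

$$
r(x,\lambda)=\mathbf d\big(g(x,\lambda)+\partial h(x),-\mathcal N_X(x)\big).
$$

**Definition 1.1.** A point $x\in X$ is an *$(\epsilon,\delta)$-KKT point* if $r(x,\lambda)\le\epsilon$ for some $\lambda$ and $\|\mathbf c(x)\|\le\delta$. A random point is a *stochastic $(\epsilon,\delta)$-KKT point* if both bounds hold in expectation for some random $\lambda$.

The case $\delta=\epsilon$ is the stochastic $\epsilon$-KKT point of [10]. The following are the standing conditions of [10], with all constants replaced by a common bound $H\ge1$. They hold for all $x,x'\in X$.

**Assumption 1.1.** We have $f_0(x)\ge C^*$. The norms of $\nabla f(x)$, $\nabla\mathbf c(x)$, every $\mathbf C(x;\xi)$ and every element of $\partial h(x)$ are at most $H$.

**Assumption 1.2.** The quantities $\nabla F(x;\xi)$, $\nabla\mathbf C(x;\xi)$ and $\mathbf C(x;\xi)$ are unbiased for $\nabla f(x)$, $\nabla\mathbf c(x)$ and $\mathbf c(x)$. Each has mean squared error at most $H^2$.

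**Assumption 1.3.** For each $\Phi\in\{\nabla F,\nabla\mathbf C,\mathbf C\}$, we have $\mathbb E_\xi\|\Phi(x;\xi)-\Phi(x';\xi)\|^2\le H^2\|x-x'\|^2$.

### 1.3 Outline

Section 2 describes DDP, and Section 3 proves its basic estimates. Section 4 gives the upper and lower bounds. Section 5 concludes.

## 2 A dyadically damped penalty algorithm for (1.1)

Fix $\rho\ge1$, $\mu>0$ and $\beta=\rho/\mu$. The Huber function on $\mathbb R^m$ is

$$
P(y)=\begin{cases}\frac\beta2\|y\|^2,&\|y\|\le\mu,\\ \rho\|y\|-\frac{\rho\mu}2,&\|y\|>\mu,\end{cases}\qquad \nabla P(y)=\frac{\rho y}{\max\{\mu,\|y\|\}}.
$$

Its gradient is $\beta$-Lipschitz and bounded by $\rho$.

Let $y^k$ estimate $\mathbf c(x^k)$. The natural multiplier $\nabla P(y^k)$ is bounded, but it can move about $\beta$ times faster than $x^k$. A matrix-free method must pay for that motion with new samples. We add terms that make the merit function decrease whenever the multiplier moves.

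Fix an integer $J\ge1$ and $\omega\in(0,\frac12]$. With $[k]_j=2^j\lfloor k/2^j\rfloor$, define

$$
\Theta_k(y)=P(y)+\frac\omega J\sum_{j=0}^{J-1}P\big(y-y^{[k]_j}\big),\qquad \lambda^k=\nabla\Theta_k(y^k).\tag{2.1}
$$

The $j$th damping term pulls $y$ toward a center that is reset every $2^j$ iterations.

The gradient estimator uses the same dyadic structure. Call $k\ge0$ a *root* if $2^J$ divides $k$, and in that case set $j(k)=J$. Otherwise, let $2^{j(k)}$ be the largest power of two dividing $k$, and call $p(k)=k-2^{j(k)}$ the *parent* of $k$. Let $\bar{\mathcal G}_k$ be the average of $\mathcal G$ over $2^{j(k)}$ fresh samples, and set

$$
d^k=\begin{cases}\bar{\mathcal G}_k(x^k,\lambda^k),&k\text{ a root},\\ d^{p(k)}+\bar{\mathcal G}_k(x^k,\lambda^k)-\bar{\mathcal G}_k(x^{p(k)},\lambda^{p(k)}),&\text{otherwise}.\end{cases}\tag{2.2}
$$

With $\bar{\mathbf C}_k$ the average of $\mathbf C$ over $B$ further fresh samples, the remaining updates are

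$$
x^{k+1}=\arg\min_{x\in X}\Big\{\langle d^k,x\rangle+h(x)+\frac1{2\eta}\|x-x^k\|^2\Big\},\tag{2.3}
$$

$$
y^{k+1}=\bar{\mathbf C}_k(x^{k+1})+(1-\tau)\big(y^k-\bar{\mathbf C}_k(x^k)\big).\tag{2.4}
$$

**Algorithm 2.1 (DDP)**

**Input:** $x^0\in X$, parameters $\rho,\mu,\omega,J$ as above, $\eta>0$, $\tau\in(0,1)$, and positive integers $B,K$.

1. Let $y^0$ be the average of $\mathbf C(x^0;\xi)$ over $\lceil B/\tau\rceil$ samples.
2. For $k=0,\dots,K-1$, compute $\lambda^k$, $d^k$, $x^{k+1}$ and $y^{k+1}$ by (2.1)–(2.4).

**Output:** $(x^{R+1},\lambda^R)$, with $R$ drawn independently and uniformly from $\{0,\dots,K-1\}$.

Each sample is evaluated at no more than two points. Only the data at the indices $[k]_0,\dots,[k]_J$ must be kept, so the memory is $\mathcal O((n+m)J)$.

## 3 Auxiliary lemmas

Assumptions 1.1–1.3 hold throughout this section. Put $\Lambda=3\rho H$ and

$$
s^k=x^{k+1}-x^k,\qquad \varepsilon^k=d^k-g(x^k,\lambda^k),\qquad e^k=y^k-\mathbf c(x^k).
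$$

Let $\mathcal K$ be the set of non-roots below $K$. We work with the four averages

$$
S=\frac1K\sum_{k<K}\mathbb E\|s^k\|^2,\qquad V=\frac1K\sum_{k<K}\mathbb E\|\varepsilon^k\|^2,
$$

$$
W=\frac1K\sum_{k<K}\mathbb E\|e^k\|^2,\qquad D=\frac1K\sum_{k\in\mathcal K}\mathbb E\,P(y^k-y^{p(k)}).
$$

They are finite by induction on $k$, because $\lambda^k$ is bounded and $\|s^k\|\le\eta(\|d^k\|+H)$.

**Lemma 3.1.** *For every $k$, we have $\|\lambda^k-\nabla P(y^k)\|\le\omega\rho$ and $\|\lambda^k\|\le2\rho$. For $k\in\mathcal K$,*

$$
\|\lambda^k-\lambda^{p(k)}\|^2\le18\beta\,P(y^k-y^{p(k)}).
$$

*Proof.* The first two bounds follow from $\|\nabla P\|\le\rho$. Write $p=p(k)$ and $t=\|y^k-y^p\|$.

If $j\le j(k)$, then $[k]_j=k$ and $[p]_j=p$, so the $j$th damping term contributes to neither multiplier. If $j>j(k)$, then $[k]_j=[p]_j$, so it has the same center in both. Hence

$$
\|\lambda^k-\lambda^p\|\le(1+\omega)\min\{\beta t,2\rho\}.
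$$

For $t\le\mu$ we have $\beta^2t^2=2\beta P(y^k-y^p)$. For $t>\mu$ we have $P(y^k-y^p)\ge\rho\mu/2$, so $4\rho^2\le8\beta P(y^k-y^p)$. Since $(1+\omega)^2\le9/4$, the claim follows. □

**Lemma 3.2.** $V\le\Lambda^22^{-J}+2\Lambda^22^JS+36H^2\beta D$.

*Proof.* Let $\|\lambda\|\le2\rho$. By Assumption 1.2, $\mathcal G(x,\lambda;\xi)$ has variance at most $(H+2\rho H)^2\le\Lambda^2$. Next, write

$$
\mathcal G(x,\lambda;\xi)-\mathcal G(x',\lambda';\xi)=\big[\mathcal G(x,\lambda;\xi)-\mathcal G(x',\lambda;\xi)\big]+\nabla\mathbf C(x';\xi)(\lambda-\lambda').
$$

By Assumptions 1.2 and 1.3, this has variance at most $2\Lambda^2\|x-x'\|^2+2H^2\|\lambda-\lambda'\|^2$.

Let $\zeta^k=\varepsilon^k$ for roots and $\zeta^k=\varepsilon^k-\varepsilon^{p(k)}$ otherwise. Each batch is fresh, so the $\zeta^k$ are martingale differences and are orthogonal in $L^2$. The error $\varepsilon^k$ is the sum of $\zeta^l$ along the deterministic path from $k$ to its root. An index $l$ lies on this path exactly when $l\le k<l+2^{j(l)}$. This multiplicity cancels the batch size at $l$, and so

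$$
KV\le K\Lambda^22^{-J}+\sum_{l\in\mathcal K}\mathbb E\big[2\Lambda^2\|x^l-x^{p(l)}\|^2+2H^2\|\lambda^l-\lambda^{p(l)}\|^2\big].
$$

For fixed $j<J$, the intervals $[p(l),l)$ with $j(l)=j$ are disjoint and have length $2^j$. The Cauchy–Schwarz inequality gives

$$
\sum_{l\in\mathcal K}\|x^l-x^{p(l)}\|^2\le\sum_{j<J}2^j\sum_{k<K}\|s^k\|^2\le2^J\sum_{k<K}\|s^k\|^2.
$$

Lemma 3.1 bounds the multiplier terms. □

**Lemma 3.3.** *If $\tau K\ge1$, then $W\le\frac{H^2}B\big(3\tau+\frac{2S}\tau\big)$.*

*Proof.* Let $E_k=\bar{\mathbf C}_k-\mathbf c$. By (2.4),

$$
e^{k+1}=(1-\tau)e^k+\big[E_k(x^{k+1})-E_k(x^k)\big]+\tau E_k(x^k).
$$

The last two terms have conditional mean zero. Therefore

$$
\mathbb E\|e^{k+1}\|^2\le(1-\tau)\mathbb E\|e^k\|^2+\frac{2H^2}B\big(\mathbb E\|s^k\|^2+\tau^2\big).
$$

Sum over $k<K$, divide by $\tau K$, and use $\mathbb E\|e^0\|^2\le\tau H^2/B$. □

The quantity $D$ is a cost in Lemma 3.2. The damping makes it appear as a gain in the descent inequality.

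**Lemma 3.4.** *Let $\Delta=f_0(x^0)-C^*+\rho H$. If $\eta(\Lambda+4\beta H^2)\le\frac12$, then*

$$
\frac S{4\eta}+\frac\omega JD\le\frac\Delta K+\frac\eta2V+2\rho\tau\sqrt W+2\beta\tau^2(H^2+W).\tag{3.1}
$$

*Proof.* The optimality condition of (2.3) is

$$
-d^k-s^k/\eta\in\partial h(x^{k+1})+\mathcal N_X(x^{k+1}).\tag{3.2}
$$

It implies $h(x^{k+1})-h(x^k)+\langle d^k,s^k\rangle\le-\|s^k\|^2/\eta$. The map $g(\cdot,\lambda^k)$ is $\Lambda$-Lipschitz on $X$. With Young's inequality we obtain

$$
f_0(x^{k+1})-f_0(x^k)+\langle\lambda^k,\mathbf c(x^{k+1})-\mathbf c(x^k)\rangle\le\frac\eta2\|\varepsilon^k\|^2-\Big(\frac1{2\eta}-\frac\Lambda2\Big)\|s^k\|^2.\tag{3.3}
$$

Let $\mathbb E_k$ denote expectation over the batch defining $\bar{\mathbf C}_k$. From

$$
y^{k+1}-y^k=\bar{\mathbf C}_k(x^{k+1})-\bar{\mathbf C}_k(x^k)+\tau\big(\bar{\mathbf C}_k(x^k)-y^k\big)
$$

we get

$$
\mathbb E_k[y^{k+1}-y^k]=\mathbf c(x^{k+1})-\mathbf c(x^k)-\tau e^k,\qquad \mathbb E_k\|y^{k+1}-y^k\|^2\le2H^2\|s^k\|^2+2\tau^2(H^2+\|e^k\|^2).
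$$

Since $\nabla\Theta_k$ is $2\beta$-Lipschitz and $\nabla\Theta_k(y^k)=\lambda^k$,

$$
\begin{aligned}
\mathbb E_k\Theta_k(y^{k+1})\le{}&\Theta_k(y^k)+\langle\lambda^k,\mathbf c(x^{k+1})-\mathbf c(x^k)\rangle+2\rho\tau\|e^k\|\\
&+2\beta H^2\|s^k\|^2+2\beta\tau^2(H^2+\|e^k\|^2).
\end{aligned}\tag{3.4}
$$

Finally, the $j$th center changes at time $k+1$ only if $2^j$ divides $k+1$. It then moves from $y^{k+1-2^j}$ to $y^{k+1}$. Thus

$$
\Theta_k(y^{k+1})-\Theta_{k+1}(y^{k+1})=\frac\omega J\sum_{j<J:\ 2^j\mid k+1}P\big(y^{k+1}-y^{k+1-2^j}\big).\tag{3.5}
$$

All terms are nonnegative. If $k+1\in\mathcal K$, one of them is $P(y^{k+1}-y^{p(k+1)})$.

Let $\Psi_k=f_0(x^k)+\Theta_k(y^k)$. Then $\Psi_K\ge C^*$ and $\Psi_0\le f_0(x^0)+\rho H$. Combine (3.3)–(3.5), take expectations and average over $k<K$. Jensen's inequality bounds the average of $\mathbb E\|e^k\|$ by $\sqrt W$, which gives (3.1). □

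## 4 Sample and product complexity analysis

Let $0<\epsilon\le\frac12$, $\epsilon^2\le\delta\le\epsilon$ and $\rho\ge12$. Choose

$$
\begin{gathered}
\alpha=\frac\epsilon{10},\qquad\mu=\frac\delta{10},\qquad\omega=\frac6\rho,\qquad J=\Big\lceil\log_2\frac{\Lambda^2}{\alpha^2}\Big\rceil,\qquad\eta=\frac\mu{6\Lambda^2J},\\
\tau=\eta\alpha,\qquad B=\lceil64H^2\beta^2\tau\rceil,\qquad K=\Big\lceil\frac\Delta{\eta\alpha^2}\Big\rceil.
\end{gathered}\tag{4.1}
$$

These choices give

$$
\mu\le\alpha,\qquad\eta\Lambda\le\frac16,\qquad\eta\beta H^2=\frac1{54\rho J}\le\frac1{648},\qquad\tau K\ge1,\qquad 2^J\le\frac{2\Lambda^2}{\alpha^2}\le K.\tag{4.2}
$$

In particular, Lemmas 3.3 and 3.4 apply.

**Lemma 4.1.** *Under Assumptions 1.1–1.3 and (4.1),*

$$
\mathbb E\,r(x^{R+1},\lambda^R)^2\le49\alpha^2,\qquad\mathbb E\|y^R-\mathbf c(x^{R+1})\|^2\le\beta^{-2}.
$$

*Proof.* Put $Z=S/\tau^2$ and $Y=\omega D/(J\eta\alpha^2)$. Lemmas 3.2 and 3.3, together with (4.2), give

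$$
V\le\alpha^2\Big(1+\frac{Z+Y}9\Big),\qquad W\le\frac{3+2Z}{64\beta^2}.
$$

Divide (3.1) by $\eta\alpha^2=\tau\alpha$ and substitute these bounds:

$$
\frac Z4+Y\le1+\frac12+\frac{Z+Y}{18}+\frac14\sqrt{3+2Z}+\frac{2+Z}{324}.
$$

Since $\sqrt{3+2Z}\le(19+2Z)/8$, rearranging gives $Z+Y\le17$. Hence $V\le3\alpha^2$, $S\le17\tau^2$ and $W\le37/(64\beta^2)$.

By (3.2),

$$
r(x^{k+1},\lambda^k)\le\|\varepsilon^k\|+(\Lambda+1/\eta)\|s^k\|.
$$

At $k=R$, the right side has $L^2$ norm at most $(\sqrt3+\frac76\sqrt{17})\alpha\le7\alpha$. Similarly, $\|y^R-\mathbf c(x^{R+1})\|\le\|e^R\|+H\|s^R\|$, and this has $L^2$ norm at most $(\sqrt{37}/8+\sqrt{17}/648)/\beta\le1/\beta$. □

### 4.1 Towards a stochastic $(\epsilon,\delta)$-KKT point

Feasibility comes from the nonsingularity condition of [10, Assumption 4.1]. Taking $\nu\le1$ loses no generality.

**Assumption 4.1.** There is $\nu\in(0,1]$ with $\nu\|\mathbf c(x)\|\le\mathbf d(\nabla\mathbf c(x)\mathbf c(x),-\mathcal N_X(x))$ for all $x\in X$.

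The next lemma shows that the damping is too weak to hold an iterate away from the feasible set.

**Lemma 4.2.** *Let Assumptions 1.1 and 4.1 hold, with $\rho=12H/\nu$. If $x\in X$ and $\|\lambda-\nabla P(y)\|\le6$, then*

$$
\|\mathbf c(x)\|\le\mu+\rho\|y-\mathbf c(x)\|+H\,\mathbb 1\{r(x,\lambda)>H\}.
$$

*Proof.* The claim is immediate if $r(x,\lambda)>H$ or $\|y\|\le\mu$. Otherwise $\nabla P(y)=\rho y/\|y\|$, and Assumption 1.1 gives

$$
\mathbf d\big(\nabla\mathbf c(x)\nabla P(y),-\mathcal N_X(x)\big)\le r(x,\lambda)+2H+6H\le\tfrac34\nu\rho.
$$

Because $\mathcal N_X(x)$ is a cone, $\mathbf d(\nabla\mathbf c(x)y,-\mathcal N_X(x))\le\frac34\nu\|y\|$. With $e=\|y-\mathbf c(x)\|$, Assumption 4.1 yields

$$
\nu\|\mathbf c(x)\|\le\tfrac34\nu(\|\mathbf c(x)\|+e)+He.
$$

Thus $\|\mathbf c(x)\|\le(3+4H/\nu)e\le\rho e$. □

**Theorem 4.1.** *Let Assumptions 1.1–1.3 and 4.1 hold. Run DDP from any $x^0\in X$ with $\rho=12H/\nu$ and (4.1). Then*

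$$
\mathbb E\,r(x^{R+1},\lambda^R)^2\le\epsilon^2,\qquad\mathbb E\|\mathbf c(x^{R+1})\|\le\delta,\qquad\mathbb E\|\mathbf c(x^{R+1})\|^2\le\epsilon^2.
$$

*The run uses*

- *$\mathcal O(\epsilon^{-2}\delta^{-1}\log^2\frac1\epsilon)$ products and objective gradients,*
- *$\mathcal O(\epsilon^{-1}\delta^{-2}+\epsilon^{-2}\delta^{-1}\log\frac1\epsilon)$ constraint values,*
- *$\mathcal O(\epsilon^{-2}\delta^{-1}\log\frac1\epsilon)$ proximal steps.*

*The constants are bounded by polynomials in $H$, $1/\nu$ and $f_0(x^0)-C^*$, and do not depend on $n$ or $m$. In particular, $\mathcal O(\epsilon^{-3}\log^2\frac1\epsilon)$ samples and products suffice for a stochastic $\epsilon$-KKT point.*

*Proof.* Write $r=r(x^{R+1},\lambda^R)$. The first bound is in Lemma 4.1. By Lemma 3.1, we may apply Lemma 4.2 to $(x^{R+1},y^R,\lambda^R)$. Since $H\mathbb 1\{r>H\}\le\min\{r,r^2\}$ and $\rho/\beta=\mu$,

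$$
\mathbb E\|\mathbf c(x^{R+1})\|\le2\mu+49\alpha^2\le\delta,\qquad\big(\mathbb E\|\mathbf c(x^{R+1})\|^2\big)^{1/2}\le2\mu+7\alpha\le\epsilon.
$$

There are $K=\mathcal O(\Lambda^2\Delta J\epsilon^{-2}\delta^{-1})$ proximal steps, and $J=\mathcal O(\log(\Lambda/\epsilon))$.

In (2.2), the roots use at most $K+2^J\le2K$ samples. For each $j<J$, at most $K/2^j$ indices have $j(k)=j$, and together they use at most $K$ samples. So there are at most $2(J+1)K$ evaluations of $\mathcal G$, each needing one objective gradient and one product.

The constraint estimates use at most $3KB\le3K+192H^2\beta^2\tau K$ values. The stated count follows from $\tau K\le2\Delta/\alpha$ and $\beta=10\rho/\delta$. □

**Remark 4.1.** For $\delta=\epsilon$ and $I$ samples, Lemma 4.1 bounds the error of the constraint estimate by $\tilde{\mathcal O}(I^{-1/3})$, compared with $\mathcal O(I^{-1/5})$ in [10, Proposition 4.1].

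**Remark 4.2.** Unlike TStoM, DDP uses $\nu$ in its parameters. Any upper bounds on $H$, $1/\nu$ and $f_0(x^0)-C^*$ suffice. Using $\log(1/\epsilon)$ for all three is valid for all small $\epsilon$ and costs only further logarithmic factors.

### 4.2 Towards a matching lower bound

**The model.** A method knows $X$ and $h$ and may be randomized. In each round it chooses $x\in X$ and a sample $\xi$, either new or previously drawn. It receives $f(x)$, $\nabla f(x)$, $\mathbf c(x)$, $F(x;\xi)$, $\nabla F(x;\xi)$ and $\mathbf C(x;\xi)$ free of charge. It may also request one product $\nabla\mathbf C(x;\xi)\lambda$.

After at most $T$ rounds it outputs a point of $X$. The bound $T$ may be any finite function of $(\epsilon,\delta)$, but it may not depend on the dimension. Both TStoM and DDP fit this model.

**The instance.** Let $\epsilon\le10^{-12}$ and $\epsilon^2\le\delta\le\epsilon$. Set

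$$
\gamma=40\epsilon,\qquad\kappa=1000\epsilon,\qquad\ell=2\cdot10^5\sqrt\delta,\qquad m=\lfloor\ell^{-2}\rfloor,\qquad Q=5T^2.
$$

Then $200\kappa\le\ell\le\frac15$. For a large $n_0$, take a matrix with orthonormal columns

$$
A=[\,w_1,\dots,w_m,\ U,\ N_1,\dots,N_Q\,],
$$

where $U=[u_1,\dots,u_m]$ and each $N_l$ lie in $\mathbb R^{n_0\times m}$.

The variable is $x=(p,z_0,\dots,z_m)$, with $p\in\mathbb R^m$ and $z_i\in\mathbb R^{n_0}$. Let $X=\{\|p\|\le1,\ \|z_i\|\le\ell\text{ for all }i\}$ and $x^0=0$. For $1\le i\le m$, put

$$
a_i=\langle w_i,z_i\rangle/\ell,\qquad b_i=\langle u_i,z_0\rangle/\ell.
$$

Let $\Gamma(t)$ equal $0$ for $t\le\frac12$, $\sin^2(2\pi t)$ on $[\frac12,\frac34]$, and $1$ for $t\ge\frac34$. It is $C^1$, and

$$
0\le\Gamma'\le2\pi,\qquad(\Gamma')^2=16\pi^2\Gamma(1-\Gamma),\qquad|\Gamma''|\le8\pi^2\ \text{a.e.}\tag{4.3}
$$

Write $\Gamma_i=\Gamma(a_i)$ and $\chi_i(a)=(1-\Gamma_i)\prod_{j<i}\Gamma_j$. In independent trials with success probabilities $\Gamma_j$, the number $\chi_i$ is the probability that the first failure occurs at trial $i$.

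For $\xi=(\varsigma,l)$ uniform on $\{\pm1\}\times\{1,\dots,Q\}$, define

$$
\begin{gathered}
F=f=-5\ell^2\sum_i\Gamma(a_i)-\gamma\ell\sum_i\Gamma(b_i)a_i,\qquad h=\|p\|,\\
\mathbf C(x;\xi)=\ell^2\chi(a)-p-(\kappa U+\varsigma N_l)^{\mathsf T}z_0.
\end{gathered}\tag{4.4}
$$

Thus $\mathbf c(x)=\ell^2\chi(a)-p-\kappa\ell b$.

**Lemma 4.3.** *Instance (4.4) is feasible. It satisfies Assumptions 1.1–1.3 with an absolute constant $H$, Assumption 4.1 with $\nu=1$, and $f_0(x^0)-C^*\le6$. Moreover,*

$$
|\partial_{a_j}\langle\lambda,\chi(a)\rangle|\le2\|\lambda\|\,\Gamma'(a_j)\quad\text{for all }\lambda\text{ and }j.\tag{4.5}
$$

*Proof.* Fix $\|\lambda\|\le1$ and let $\phi=\langle\lambda,\chi\rangle$, which is affine in each $\Gamma_k$. Put $\psi_k=\prod_{i<k}\Gamma_i$ and, for $j<k$, $\psi_{jk}=\prod_{i<k,\,i\ne j}\Gamma_i$. Then

$$
\frac{\partial\phi}{\partial\Gamma_k}=\psi_k\Big(\sum_{i>k}\lambda_i(1-\Gamma_i)\prod_{k<j<i}\Gamma_j-\lambda_k\Big).
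$$

The bracket is at most 2 in absolute value. So $|\partial\phi/\partial\Gamma_k|\le2\psi_k$, which proves (4.5), and $|\partial^2\phi/\partial\Gamma_j\partial\Gamma_k|\le2\psi_{jk}$. By (4.3), the derivatives in $a$ satisfy

$$
\|\nabla\phi\|^2\le64\pi^2\sum_k\chi_k\le64\pi^2,\qquad|\partial_{kk}\phi|\le16\pi^2,
$$

$$
\sum_{j<k}(\partial_{jk}\phi)^2\le4(16\pi^2)^2\sum_{j<k}\psi_{jk}(1-\Gamma_j)(1-\Gamma_k)\le4(16\pi^2)^2.
$$

The last sum is the probability of at least two failures. Since $\phi$ is $C^1$ and piecewise $C^2$, the Jacobian of $\chi$ is bounded and Lipschitz in operator norm, with absolute constants.

The linear map $x\mapsto(a,b)$ has norm $1/\ell$. Every nonlinear term in $f$ and $\mathbf C$ has a coefficient at most $5\ell^2$, and $f$ is separable in the pairs $(a_i,b_i)\in[-1,1]^2$. Hence $\nabla f$ and every $\nabla\mathbf C(\cdot;\xi)$ have absolute Lipschitz constants.

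Since $\|b\|\le1$, at most three $b_i$ exceed $\frac12$. Together with $\ell^2m\le1$ and $\|\kappa U+\varsigma N_l\|\le2$, this bounds $\nabla f$, $\mathbf C$ and $\nabla\mathbf C$ by absolute constants. It also gives $f_0\ge-6$, while $f_0(x^0)=0$.

The $p$-block of $\nabla\mathbf c\,\mathbf c+\mathcal N_X$ consists of the vectors $-\mathbf c+\theta p$, where $\theta\ge0$, and $\theta=0$ unless $\|p\|=1$. If $\|p\|=1$, then $\langle-\mathbf c,p\rangle\ge1-\ell^2-\kappa\ell>0$. So these vectors have norm at least $\|\mathbf c\|$, which is Assumption 4.1. Taking $p=\ell^2\chi-\kappa\ell b$ gives a feasible point. □

**Lemma 4.4.** *Every $(4\epsilon,4\delta)$-KKT point of (4.4) has $a_i>\frac12$ for all $i$.*

*Proof.* Suppose that such a point, with multiplier $\lambda$, has some $a_i\le\frac12$. Approximate feasibility gives

$$
\|p-\ell^2\chi\|\le4\delta+\kappa\ell\le\ell^2/100.\tag{4.6}
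$$

So $\|p\|<1$, and the $p$-block of the residual shows that $\lambda$ is within $4\epsilon$ of $\partial\|p\|$. In particular, $\|\lambda\|\le2$.

*Step 1: the blocks $z_j$, $j\ge1$.* By (4.5), the $z_j$-block of $g(x,\lambda)$ is $-t_jw_j$ with

$$
t_j\ge\ell\,\Gamma'(a_j)+\gamma\,\Gamma(b_j).
$$

Let $a_j\le\frac34$, and let $v$ be normal to the ball at $z_j$. Then

$$
\langle t_jw_j-v,\ w_j-z_j/\ell\rangle\ge t_j/4,\qquad\|w_j-z_j/\ell\|\le2.
$$

So this block of the residual has norm at least $t_j/8$, and

$$
\sum_{j:\,a_j\le3/4}\big(\ell\,\Gamma'(a_j)+\gamma\,\Gamma(b_j)\big)^2\le(32\epsilon)^2.\tag{4.7}
$$

*Step 2: the multiplier.* By (4.3) and (4.7), $\sum_j\Gamma_j(1-\Gamma_j)\le1/400$. Let $i$ now be the first index with $\Gamma_i\le\frac12$. Then

$$
1-\chi_i\le\Gamma_i+\sum_{j<i}(1-\Gamma_j)\le2\sum_j\Gamma_j(1-\Gamma_j)\le1/200.
$$

Hence $\|\chi-\mathbf e_i\|\le1/100$, where $\mathbf e_i$ is the $i$th unit vector. By (4.6), $\|p/\ell^2-\mathbf e_i\|\le1/50$. Therefore $p/\|p\|$ is within $1/25$ of $\mathbf e_i$, and $\|\lambda-\mathbf e_i\|\le1/20$.

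*Step 3: the block $z_0$.* The $z_0$-block of $g(x,\lambda)$ is

$$
-\kappa U\lambda-\gamma\sum_j\Gamma'(b_j)a_ju_j.
$$

The second term has norm at most $2\pi\sqrt3\,\gamma\le11\gamma$. So there is $\theta\ge0$, which is zero unless $\|z_0\|=\ell$, such that

$$
\|\theta z_0-u_i\|\le\frac1{20}+\frac{11\gamma+4\epsilon}\kappa<\frac12.
$$

It follows that $\|z_0\|=\ell$ and $b_i\ge\sqrt3/2$. Thus $\Gamma(b_i)=1$, while $a_i\le\frac34$. Now (4.7) gives $40\epsilon\le32\epsilon$, a contradiction. □

**Lemma 4.5.** *Let $A$ be uniformly distributed among matrices with orthonormal columns, with $n_0$ sufficiently large. If a method requests at most $m/(5\kappa^2)$ products, then with probability at least $0.8$ its output has $a_i\le\frac12$ for some $i$.*

*Proof.* Draw the $T$ possible samples in advance. Their labels $l$ are distinct with probability at least $0.9$. Condition on such samples and on the method's random seed. Each label in use then has a single sign $\varsigma_l$. Treat the output as one more round.

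*Step 1: a stronger oracle.* In each round, the method *submits* $z_0,\dots,z_m$ and is told every $A^{\mathsf T}z_j$. An index $i$ is *opened* if $\max\{a_i,b_i\}>\frac12$. The oracle then *returns* $u_i$ and $w_i$ for the opened indices. If a product is requested, it also returns $(\kappa U+\varsigma_lN_l)\lambda$.

These data determine all the true answers, because $\Gamma$ and $\Gamma'$ vanish on $(-\infty,\frac12]$. Every returned vector has the form $Aq$ with $q$ known. Let $\mathcal Q$ be the span of these $q$ so far.

*Step 2: new directions carry little information.* Let $\mathcal S$ be the span of all vectors submitted or returned so far. With $T_1=(T+1)(m+1)$, we have $\dim\mathcal S\le3T_1$.

Given the history, the law of $A$ is invariant under left multiplication by orthogonal maps that fix $\mathcal S$ pointwise. This follows by induction. Observing $A^{\mathsf T}z$ preserves invariance under the maps that also fix $z$, and observing $Aq=v$ preserves it under those that also fix $v$.

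Orthogonalize each submitted vector against the current $\mathcal S$, and normalize it if the result is nonzero. This produces at most $T_1$ orthonormal vectors, which form the columns of a matrix $E$. By invariance, each column $\tilde z$ satisfies

$$
\mathbb E\big[\|A^{\mathsf T}\tilde z\|^2\mid\text{history}\big]\le\frac{m(Q+2)}{n_0-3T_1}.
$$

For large $n_0$, Markov's inequality gives $\|A^{\mathsf T}E\|\le0.1$ with probability at least $0.9$. Assume this event from now on.

A submitted vector can be written as $z/\ell=Aq+Ev$, with $q$ in the current $\mathcal Q$. Then $1\ge\|z/\ell\|^2\ge0.9(\|q\|^2+\|v\|^2)$. Let $\Pi_{\mathcal Q}$ be the orthogonal projector onto $\mathcal Q$. For any unit vector $\mathbf e$ with $\|\Pi_{\mathcal Q}\mathbf e\|^2\le\frac15$,

$$
\langle A\mathbf e,z/\ell\rangle\le\|\Pi_{\mathcal Q}\mathbf e\|\,\|q\|+0.1\|v\|\le\sqrt{0.21/0.9}<\tfrac12.\tag{4.8}
$$

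*Step 3: some index is never opened.* Let $\Pi_l$ project onto the span of all multipliers used with label $l$ during the run. The sum $\sum_i\sum_l\|\Pi_l\mathbf e_i\|^2=\sum_l\operatorname{rank}\Pi_l$ is at most the number of products. So some $i$ satisfies

$$
\kappa^2\sum_l\|\Pi_l\mathbf e_i\|^2\le\tfrac15.
$$

Let $\mathbf e^w$ and $\mathbf e^u$ be the coordinate vectors with $A\mathbf e^w=w_i$ and $A\mathbf e^u=u_i$. Suppose that $i$ has not been opened before the current round. Then $\mathbf e^w\perp\mathcal Q$. In the block form of $A$, consider

$$
\mathbf n=\big(0,\ \mathbf e_i,\ (-\varsigma_l\kappa\Pi_l\mathbf e_i)_l\big).
$$

This vector is orthogonal to the coordinate vectors of the opened indices. Its inner product with the vector $q$ of any product is $\kappa\lambda_i-\kappa\langle\Pi_l\mathbf e_i,\lambda\rangle=0$. Hence $\mathbf n\perp\mathcal Q$, and

$$
\|\Pi_{\mathcal Q}\mathbf e^u\|^2\le\|\mathbf e^u-\mathbf n\|^2\le\tfrac15.
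$$

By (4.8), $a_i$ and $b_i$ are below $\frac12$ in the current round. By induction, $i$ is never opened, including at the output. □

**Theorem 4.2.** *There is an absolute constant $H$ with the following property. Let $\epsilon\le10^{-12}$ and $\epsilon^2\le\delta\le\epsilon$. For every method in the above model that requests at most $10^{-18}\epsilon^{-2}\delta^{-1}$ products, there is a feasible instance of (1.1) on which its output is not a stochastic $(\epsilon,\delta)$-KKT point. The instance satisfies Assumptions 1.1–1.3 and 4.1 with this $H$ and $\nu=1$, and it has $f_0(x^0)-C^*\le6$ and $m\le1/\delta$.*

*Proof.* We have $m/(5\kappa^2)\ge1/(10\ell^2\kappa^2)\ge10^{-18}\epsilon^{-2}\delta^{-1}$. Apply Lemmas 4.4 and 4.5 and average over $A$. For some fixed $A$, the output is a $(4\epsilon,4\delta)$-KKT point with probability at most $0.2$. By Markov's inequality, this probability is at least $\frac12$ for a stochastic $(\epsilon,\delta)$-KKT point. Lemma 4.3 verifies the assumptions. □

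## 5 Conclusion

Under the assumptions of TStoM, a stochastic $\epsilon$-KKT point can be found with $\tilde{\mathcal O}(\epsilon^{-3})$ samples and products, for any number of constraints and without forming a Jacobian. For $\epsilon^2\le\delta\le\epsilon$, the dimension-free product complexity of a stochastic $(\epsilon,\delta)$-KKT point is $\tilde\Theta(\epsilon^{-2}\delta^{-1})$. A factor $\log^2(1/\epsilon)$ separates our upper and lower bounds, and we do not know whether it can be removed. We have not optimized the constants or tested DDP numerically.
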